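\documentclass[aps, pra, reprint, nofootinbib]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{physics}
\newcommand{\Ck}[1]{\mathcal{C}_n^{(#1)}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Dj}{\mathcal{D}_j}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\choi}[1]{|\Phi^{#1}\rangle}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Inverse-Free Process Tomography for Every Level of the Clifford Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Skaras and Ginsparg showed that an $n$-qubit Clifford unitary can be learned deterministically with $4n+3$ queries and no access to its inverse. We extend deterministic, inverse-free learning to the whole Clifford hierarchy. Any unitary in level $k$ can be identified with certainty using $16^k n^{k-1}+1$ forward queries. For each fixed $k$ this is optimal up to a constant factor, even among bounded-error algorithms that may query the inverse. The general algorithm is efficient only in its number of queries, but we give polynomial-time algorithms for the second and third levels. One learns a Clifford deterministically with $3n+5$ forward queries. The other learns a third-level unitary with $\mathcal{O}(n^2)$ forward queries and exponentially small failure probability. We also show that $\mathcal{O}(n^{k-1})$ forward queries find the closest level-$k$ element to an unknown unitary, at any fixed distance below the unique decoding radius.
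\end{abstract}

\maketitle

\section{Introduction}

Tomography of an arbitrary $n$-qubit unitary takes exponentially many queries \cite{hkot}, so it is natural to ask which families of gates can be learned faster. An important example is the Clifford hierarchy of Gottesman and Chuang \cite{gc}. Its first two levels are the Pauli and Clifford groups, and its higher levels contain gates such as $T$ and Toffoli. A device that implements $U$ need not offer a way to run $U^\dagger$, so one would like to learn these gates from forward queries alone.

Low \cite{low} showed that, for fixed $k$, a level-$k$ unitary can be identified with certainty using $\mathcal{O}(n^{k-1})$ queries to $U$ and $U^\dagger$, and asked whether the inverse can be avoided. Skaras and Ginsparg \cite{sg} answered this for $k=2$ with a deterministic algorithm that makes $4n+3$ forward queries. They left the higher levels open. Chang, Caro, Larocca and West \cite{cclw} have since shown that a Clifford can be learned with failure probability $\delta$ from $2n+\lceil\log_2(1/\delta)\rceil+4$ forward queries, and that this dependence on $n$ is optimal.

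Above the second level, inverse-free algorithms are known for special families, including diagonal gates \cite{montpoly,abdy} and circuits of $T$-depth one \cite{haug}. For the whole of level $k$, the best inverse-free bound we are aware of comes from applying generic state discrimination \cite{hw} to Choi states, as Low did for Cliffords. It uses $\mathcal{O}(n^k)$ queries and can fail. The pairwise elimination method for perfect discrimination (see ref.~\cite{cdr}) never fails, but it uses exponentially many queries.

In this work, we show that $\mathcal{O}(n^{k-1})$ forward queries identify any level-$k$ unitary with certainty (Theorem~\ref{thm:main}). This is asymptotically optimal, so it settles the questions of refs.~\cite{low,sg} as far as query complexity is concerned. The proof counts the level-$k$ gates that have a given overlap with a fixed gate, and then uses a single extra query to make nearly orthogonal states exactly orthogonal. We do not obtain an efficient circuit for general $k$. We do obtain polynomial-time algorithms for $k=2$, where we lower the deterministic count from $4n+3$ to $3n+5$ (Theorem~\ref{thm:two}), and for $k=3$, where we use an optimal $\mathcal{O}(n^2)$ queries and allow failure probability $2^{-n}$ (Theorem~\ref{thm:three}). Finally, we treat unitaries that are only close to level $k$ (Theorem~\ref{thm:robust}).

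\section{Background}

Let $d=2^n$. We label the Hermitian Pauli operators $P^x\in\{I,X,Y,Z\}^{\otimes n}$ by vectors $x\in\Ftwo^{2n}$, so that $P^xP^y\propto P^{x+y}$ and $P^xP^y=(-1)^{[x,y]}P^yP^x$, where $[\cdot,\cdot]$ is the symplectic form. For a unitary $U$ we abbreviate
\[
U_x = UP^xU^\dagger .
\]
The first level $\Ck{1}$ consists of the Pauli operators with arbitrary phases, and
\[
\Ck{k}=\{U : U_x\in\Ck{k-1}\text{ for all }x\}.
\]
For $k\ge2$, level $k$ is closed under multiplication by Cliffords on either side. We fix a set $\Hk_k$ containing one representative of each element of $\Ck{k}$ up to global phase, and put $N_k=|\Hk_k|$. Logarithms written $\log$ are to base two.

The operators $U_x$, with $x$ running over any basis of $\Ftwo^{2n}$, determine $U$ up to phase. Each $U_x$ is Hermitian, and a phase class contains at most two Hermitian unitaries, which differ by a sign. Hence $N_k\le(2N_{k-1})^{2n}$. Starting from $N_1=4^n$, this gives
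\begin{equation}
\log(2N_k)\le\sum_{j=0}^k(2n)^j\le2(2n)^k .
\label{eqn:size}
\end{equation}

A query is one application of the unknown unitary to $n$ qubits of our choice. Our algorithms use ancillas and known operations between queries, but no inverse, conjugate or controlled queries. An algorithm is deterministic if its output is correct with probability one.

One query prepares the Choi state $\choi{U}=(I\otimes U)|\Phi\rangle$, where $|\Phi\rangle=d^{-1/2}\sum_i|i,i\rangle$. We write
\[
g(U,V)=\frac1d\Tr[U^\dagger V]=\langle\Phi^U|\Phi^V\rangle
\]
for the overlap of two unitaries. It satisfies $g(U^\dagger,V^\dagger)=g(U,V)^*$, and it is real when $U$ and $V$ are Hermitian. The Pauli twirl $\Ex_x P^xAP^x=\Tr[A]\,I/d$ gives the identity
\begin{equation}
|g(U,V)|^2=\Ex_x\,g(U_x,V_x),
\label{eqn:twirl}
\end{equation}
which is also used in ref.~\cite{low}.

We need a few standard facts about Cliffords \cite{ddm,ag}. A Clifford $C$ has a symplectic matrix $S$, defined by $C_x=\pm P^{Sx}$. Given independent commuting Paulis, one can compile in polynomial time a Clifford circuit that maps $Z_1,Z_2,\ldots$ to them. Up to global phase, a diagonal Clifford acts as $|z\rangle\mapsto i^{q(z)}|z\rangle$, where
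\begin{equation}
q(z)=\sum_i\alpha_iz_i+2\sum_{i<j}\beta_{ij}z_iz_j \pmod 4
\label{eqn:diag}
\end{equation}
and $(\alpha,\beta)$ lies in the group $\Gamma=\mathbb{Z}_4^n\times\mathbb{Z}_2^{n(n-1)/2}$. A Clifford that permutes the computational basis up to phases is the product of an affine permutation of $\Ftwo^n$ and a diagonal Clifford.

\section{Learning Unitaries In The Clifford Hierarchy}

Our algorithm has two stages. The first prepares $t$ copies of the Choi state, with $t$ large enough that the states arising from different gates are nearly orthogonal. The second applies a fixed unitary and queries $U$ once more, after which they are exactly orthogonal. Throughout, $k\ge2$ and
\[
c_k=\cos(\pi/2^k),\qquad t_k=16^kn^{k-1}.
\]

\subsection{Algorithm}

For the first stage we need to know how the overlaps within a level are distributed. We begin with the largest overlap. The following is a sharper form of Lemma 12 of ref.~\cite{low}.

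\begin{lemma}
Distinct $U,V\in\Hk_k$ satisfy $|g(U,V)|\le c_k$.
\label{lemma:gap}
\end{lemma}

\begin{proof}
We use induction, starting from the Paulis, for which the bound is $c_1=0$. The vectors $x$ with $U_x=V_x$ form a proper subspace, so they make up at most half of $\Ftwo^{2n}$. For any other $x$, either $U_x=-V_x$ or the two operators lie in different phase classes of $\Ck{k-1}$. In both cases $g(U_x,V_x)\le c_{k-1}$. By eq.~(\ref{eqn:twirl}), $|g(U,V)|^2\le(1+c_{k-1})/2=c_k^2$.
\end{proof}

Level $k$ has $2^{\Theta(n^k)}$ elements. The next Lemma shows that only $2^{\mathcal{O}(n^{k-1})}$ of them have a constant overlap with any given one. It is a noncommutative analogue of the weight distribution bounds for Reed--Muller codes \cite{klp}, where a polynomial is encoded by its derivatives.

\begin{lemma}
For every $U\in\Hk_k$ and every integer $r\ge1$, at most $2^{8(4n)^{k-1}r}$ elements $V\in\Hk_k$ satisfy $|g(U,V)|^2\ge2^{-r}$.
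\label{lemma:count}
\end{lemma}

\begin{proof}
Let $m=2n$, and let $\nu_k(r)$ be the logarithm of the number of such $V$, maximized over $U\in\Hk_k$. Fix $U$. For each such $V$ define
\[
\Omega_V=\{x\in\Ftwo^m : g(U_x,V_x)\ge2^{-r-1}\}.
\]
This set contains $0$, so its density $\mu$ is positive. By eq.~(\ref{eqn:twirl}), $2^{-r}\le\mu+(1-\mu)2^{-r-1}$, and hence $\mu>2^{-r-1}$. The span of $\Omega_V$ therefore has codimension at most $r$.

Suppose first that $k=2$. Then $g(U_x,V_x)\in\{0,\pm1\}$, so $\Omega_V$ is the subspace on which $V_x=U_x$. It is the kernel of an $r\times m$ binary matrix, which leaves at most $2^{mr}$ possibilities. For each possibility, fix a basis of a complementary subspace. Then $V$ is determined by the signed Paulis $V_x$ on these at most $r$ vectors. Thus
\[
\nu_2(r)\le mr+(m+1)r\le3m(r+2).
\]

Now let $k\ge3$. Choose a basis $x_1,\ldots,x_m$ of $\Ftwo^m$ with $x_i\in\Omega_V$ for all $i>r$. We specify $V$ by this basis together with the operators $V_{x_i}$. There are at most $2^{m^2}$ bases. For $i\le r$, there are at most $2N_{k-1}$ choices of $V_{x_i}$. For $i>r$, both $U_{x_i}$ and $V_{x_i}$ lie in level $k-1$, and their squared overlap is at least $2^{-2r-2}$. This leaves at most $2^{\nu_{k-1}(2r+2)}$ phase classes for $V_{x_i}$, and the sign is fixed because the overlap is positive. With eq.~(\ref{eqn:size}) we obtain
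\[
\nu_k(r)\le m^2+2rm^{k-1}+m\,\nu_{k-1}(2r+2).
\]
Since $m^2\le m^{k-1}$, induction on $k$ gives
\[
\nu_k(r)\le b_k\,m^{k-1}(r+2)
\]
for all $r\geq 1$, where $b_2=3$ and $b_k=2b_{k-1}+2$. The solution is $b_k=5\cdot2^{k-2}-2$. Using $r+2\le3r$, we conclude that $\nu_k(r)\le8(4n)^{k-1}r$.
\end{proof}

Together, these bounds show that the Gram matrix of $t_k$ copies of the Choi states is close to the identity.

\begin{lemma}
For every $U\in\Hk_k$,
\[
\sum_{V\in\Hk_k\setminus\{U\}}|g(U,V)|^{t_k}\le1-c_k .
\]
\label{lemma:sum}
\end{lemma}

\begin{proof}
For $V\ne U$ with $g=g(U,V)\ne0$, let $r$ be the least positive integer with $|g|^2\ge2^{-r}$. We claim that $|g|\le c_k^{r/2}$. For $r=1$ this follows from Lemma~\ref{lemma:gap}. For $r\ge2$ we use $c_k\ge2^{-1/2}$ to get
\[
|g|<2^{-(r-1)/2}\le c_k^{r-1}\le c_k^{r/2}.
\]
Put $L=8(4n)^{k-1}$, so that $t_k=4^kL/2$. The inequality $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$ gives $c_k\le2^{-6/4^k}$, and so $|g|^{t_k}\le2^{-3Lr/2}$. By Lemma~\ref{lemma:count}, each value of $r$ occurs at most $2^{Lr}$ times. The sum is therefore at most
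\[
\sum_{r\ge1}2^{-Lr/2}\le2\cdot2^{-L/2}\le2\cdot4^{-k},
\]
where we used $L/2\ge4^k\ge2k$. Finally, $1-c_k=2\sin^2(\pi/2^{k+1})\ge2\cdot4^{-k}$.
\end{proof}

No number of copies makes nonorthogonal Choi states perfectly distinguishable, so the second stage must use the oracle in a different way. The construction applies to any finite set of gates.

\begin{lemma}
Let $\mathcal{U}$ be a finite set of $d\times d$ unitaries, distinct up to phase, and let $t\ge1$ be an integer. Suppose that every $U\in\mathcal{U}$ satisfies
\begin{equation}
\sum_{V\in\mathcal{U}\setminus\{U\}}\frac{|g(U,V)|^t}{1-|g(U,V)|}\le1 .
\label{eqn:condition}
\end{equation}
Then an unknown element of $\mathcal{U}$ can be identified with certainty using $t+1$ forward queries.
\label{lemma:exact}
\end{lemma}

\begin{proof}
Write $g_{UV}=g(U,V)$. Define Hermitian matrices $A$ and $B$, indexed by $\mathcal{U}$, with off-diagonal entries
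\[
A_{UV}=\frac{g_{UV}^{\,t}}{1-|g_{UV}|^2},\qquad
B_{UV}=-\frac{g_{UV}^{\,t+1}}{1-|g_{UV}|^2},
\]
and diagonal entries
\[
A_{UU}=\sum_{V\ne U}|A_{UV}|,\qquad B_{UU}=1-A_{UU}.
\]
The summand in eq.~(\ref{eqn:condition}) equals $|A_{UV}|+|B_{UV}|$, so $B_{UU}\ge\sum_{V\ne U}|B_{UV}|$. Both matrices are diagonally dominant with nonnegative diagonal, and hence positive semidefinite. Choose vectors $|a_U\rangle$ and $|b_U\rangle$ in an ancilla space such that, for all $U$ and $V$,
\[
\langle a_U|a_V\rangle=A_{UV},\quad
\langle b_U|b_V\rangle=B_{UV},\quad
\langle a_U|b_V\rangle=0 .
\]
Consider the unit vectors
\begin{equation}
|\chi_U\rangle=|a_U\rangle|\Phi\rangle+|b_U\rangle\choi{U^\dagger}.
\label{eqn:chi}
\end{equation}
For $U\ne V$,
\[
\langle\chi_U|\chi_V\rangle=A_{UV}+B_{UV}\,g_{UV}^*=g_{UV}^{\,t}.
\]
The families $\{|\chi_U\rangle\}$ and $\{\choi{U}^{\otimes t}\}$ thus have the same Gram matrix. After padding with ancillas, there is a single unitary $W$, depending only on $\mathcal{U}$ and $t$, that maps $\choi{U}^{\otimes t}$ to $|\chi_U\rangle$ for every $U\in\mathcal{U}$.

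The algorithm prepares $\choi{U}^{\otimes t}$, applies $W$, and queries $U$ on the last register of eq.~(\ref{eqn:chi}). The result is
\[
|\xi_U\rangle=|a_U\rangle\choi{U}+|b_U\rangle|\Phi\rangle .
\]
For $U\ne V$ we have
\[
\langle\xi_U|\xi_V\rangle=A_{UV}\,g_{UV}+B_{UV}=0,
\]
so a projective measurement identifies $U$ with certainty.
\end{proof}

Our main result follows.

\begin{theorem}
For all $n\ge1$ and $k\ge2$, an unknown $U\in\Ck{k}$ can be determined up to global phase, with certainty, using $16^kn^{k-1}+1$ queries to $U$ and none to $U^\dagger$. All queries but the last are made in parallel.
\label{thm:main}
\end{theorem}

\begin{proof}
The phase of the oracle only changes the global phase of the state, so we may assume $U\in\Hk_k$. Take $\mathcal{U}=\Hk_k$ and $t=t_k$. Each denominator in eq.~(\ref{eqn:condition}) is at least $1-c_k$ by Lemma~\ref{lemma:gap}, and the numerators sum to at most $1-c_k$ by Lemma~\ref{lemma:sum}. Lemma~\ref{lemma:exact} therefore applies.
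\end{proof}

The exponent $k-1$ is optimal, by the known lower bound for learning polynomials \cite{montpoly}. We include a short argument for $n\ge k$. Let $f$ range over Boolean polynomials of degree at most $k$ with $f(0)=0$. There are $2^J$ of them, where $J=\sum_{j=1}^k\binom nj$. The gates $|z\rangle\mapsto(-1)^{f(z)}|z\rangle$ are distinct up to phase. They lie in $\Ck{k}$, because conjugating a Pauli by one of them multiplies it by a gate of the same kind and lower degree, up to sign. After $Q$ queries, with measurements deferred, the state of any algorithm has the form
\[
\sum_{z_1,\ldots,z_Q\in\Ftwo^n}(-1)^{f(z_1)+\cdots+f(z_Q)}|v_{z_1\ldots z_Q}\rangle
\]
with vectors $|v_{z_1\ldots z_Q}\rangle$ independent of $f$. These states span at most $2^{nQ}$ dimensions, so the average success probability is at most $2^{nQ-J}$. Success probability $1/2$ thus requires
\[
Q\ge\frac{J-1}{n}\ge\frac1n\binom nk .
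\]
Each of these gates equals its own inverse, conjugate and transpose, so access to those does not help. For fixed $k$, the query complexity of learning $\Ck{k}$ is therefore $\Theta(n^{k-1})$, with or without the inverse and with or without error.

\subsection{Discussion}

Low's algorithm descends the hierarchy by running $UP^xU^\dagger$ as a circuit. Skaras and Ginsparg replace this with $CP^xC^T$, which works because $C^T$ and $C^\dagger$ differ by a Pauli when $C$ is a Clifford. Our proof needs no higher-level version of that relation. The descent through the operators $U_x$ takes place only in the counting argument of Lemma~\ref{lemma:count}. The inverse also appears in eq.~(\ref{eqn:chi}), but there it is produced by the fixed unitary $W$.

Describing a query algorithm by its Gram matrices is a standard technique \cite{bss,by}. The closest result to Lemma~\ref{lemma:exact} that we know is due to Chiribella, D'Ariano and Roetteler \cite{cdr}. They show that $\mathcal{O}(\log N)$ queries discriminate $N$ well-separated gates if an inconclusive outcome is allowed, and they remove that outcome when the gates form a group or a generalized design. The levels above the second are not groups. Lemma~\ref{lemma:exact} needs no symmetry: any $N$ gates with overlaps of modulus at most $c\in(0,1)$ are perfectly distinguishable with
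\[
1+\left\lceil\frac{\log(N/(1-c))}{\log(1/c)}\right\rceil
\]
queries. With eq.~(\ref{eqn:size}) this alone would give $\mathcal{O}(n^k)$ queries for level $k$. Lemma~\ref{lemma:count} saves the remaining factor of $n$, as Reed--Muller weight bounds do for phase states in ref.~\cite{abdy}.

\section{Learning The Second And Third Levels Efficiently}

We do not know how to implement the unitary $W$ or the final measurement of Theorem~\ref{thm:main} efficiently. In this section we give different algorithms for $k=2$ and $k=3$. They use polynomially many Clifford and $T$ gates and polynomial classical time.

\subsection{The Clifford Group}

We use the Twin-$C$ circuit of ref.~\cite{sg} for only half of the Pauli generators, which leaves a diagonal Clifford to be learned. That gate is a character of $\Gamma$, so it can be read out by a Fourier transform. Chang \emph{et al.}~\cite{cclw} do this approximately on copies of a state. With queries it can be done exactly, by choosing one tuple of inputs for each element of $\Gamma$, as in quantum polynomial interpolation \cite{cvhs}.

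For $z\in\{0,1\}^n$, let $h(z)\in\Gamma$ have coordinates $z_i\in\mathbb{Z}_4$ and $z_iz_j\in\mathbb{Z}_2$.

\begin{lemma}
Given $y\in\Gamma$, one can compute in polynomial time bit strings $z^{(1)},\ldots,z^{(n+3)}$ with $\sum_lh(z^{(l)})=y$.
\label{lemma:factor}
\end{lemma}

\begin{proof}
Associate with $y$ the function
\[
q_y(u)=\sum_iy_iu_i+2\sum_{i<j}y_{ij}u_iu_j\pmod4
\]
on $\{0,1\}^n$. The map $y\mapsto q_y$ is additive and injective. Moreover $q_{h(z)}(u)\equiv(\sum_iz_iu_i)^2$ is the parity of $z\cdot u$, regarded as $0$ or $1$ in $\mathbb{Z}_4$. We must therefore write $q_y$ as a sum of $n+3$ parities.

We first write it as a signed sum of at most $n+1$ parities. Let $Y$ be the symmetric binary matrix with $Y_{ij}=y_{ij}$ and $Y_{ii}=y_i\bmod2$. Then
\[
q_y(u\oplus v)=q_y(u)+q_y(v)+2u^TYv .
\]
Split $\Ftwo^n=E\oplus\ker Y$, so that $Y$ is nondegenerate on $E$. For $w\in E$ and $v\in\ker Y$ we have $q_y(w\oplus v)=q_y(w)+2\lambda(v)$, where $\lambda$ is a linear functional.

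On $E\oplus\Ftwo$, define $q'(w,e)=q_y(w)+e$. Its bilinear form is symmetric, nondegenerate and not alternating. Over $\Ftwo$, every such form has an orthonormal basis, computable in polynomial time \cite{albert,lempel}. The function $q'$ is additive on orthogonal vectors and equals $\pm1$ on each basis vector. It is thus a signed sum of the $\dim E+1$ coordinates in that basis. If $\ker Y=0$, set $e=0$. Otherwise use
\[
q_y(w\oplus v)=q'(w,\lambda(v))+\lambda(v),
\]
which has $\dim E+2\le n+1$ terms.

It remains to remove the minus signs. For bits $p_1,\ldots,p_4$ with total parity $p$,
\[
-\sum_{i=1}^4p_i\equiv\sum_{i=1}^4(p\oplus p_i)\pmod4 .
\]
This replaces four negative terms by four positive ones. If two or three negative terms are left over, pad them to four with zeros. If one is left, use $-p_1\equiv3p_1$. The number of terms grows by at most two, and zero terms bring it to exactly $n+3$.
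\end{proof}

\begin{theorem}
An unknown Clifford $C$ can be determined up to global phase, with certainty, using $3n+5$ forward queries and polynomial time.
\label{thm:two}
\end{theorem}

\begin{proof}
First stage: By Lemma 1 of ref.~\cite{sg}, the Twin-$C$ circuit makes two forward queries and maps an input $x\in\Ftwo^{2n}$ deterministically to $Sx+F_0$. Here $S$ is the symplectic matrix of $C$, and $F_0$ does not depend on $x$. Run it on $x=0$ and on the labels of $Z_1,\ldots,Z_n$. These $2n+2$ queries give each $CZ_iC^\dagger$ up to sign. Compile a Clifford $K$ with $KZ_iK^\dagger=\pm CZ_iC^\dagger$. Then, up to global phase,
\[
K^\dagger C|z\rangle=i^{q(z)}|z\oplus b\rangle
\]
for an unknown string $b$ and an unknown $q$ of the form (\ref{eqn:diag}).

Second stage: Prepare the uniform superposition over $y\in\Gamma$, and reversibly compute the strings $z^{(l)}(y)$ of Lemma~\ref{lemma:factor} into $n+3$ registers. Apply $K^\dagger C$ to each register. The branch $y$ acquires the phase
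\[
\prod_li^{q(z^{(l)}(y))}=i^{\sum_i\alpha_iy_i+2\sum_{i<j}\beta_{ij}y_{ij}} .
\]
Adding $z^{(l)}(y)$ to register $l$ a second time leaves it in the state $|b\rangle$, independently of $y$. Measuring one such register gives $b$, and the inverse Fourier transform over $\Gamma$ on the $y$ register gives $(\alpha,\beta)$. This transform is exact with Clifford and $T$ gates. We have determined $K^\dagger C$, and hence $C$, with $(2n+2)+(n+3)$ queries.
\end{proof}

This is fewer than $4n+3$ queries for every $n\ge3$. The price is a larger circuit than that of ref.~\cite{sg}, with non-Clifford gates. We do not claim that the coefficient $3$ is optimal.

\subsection{The Third Level}

Beigi and Shor \cite{bs} proved that every third-level gate is generalized semi-Clifford: after multiplication by Cliffords on both sides, it permutes the computational basis up to phases. We find such Cliffords from forward queries, one qubit at a time.

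Let $\Dj$ be the algebra of diagonal operators on the first $j$ qubits. We call $U$ \emph{$j$-aligned} if conjugation by $U$ preserves $\Dj\otimes I$. Up to Clifford factors, these are the $j$-generalized semi-Clifford gates of ref.~\cite{wz}. Every gate is $0$-aligned, and a $j$-aligned gate has the form
\[
U=\sum_{s\in\{0,1\}^j}|\pi(s)\rangle\langle s|\otimes U^{(s)},
\]
where $\pi$ is a permutation and each $U^{(s)}$ is a unitary on $\ell=n-j$ qubits. We call a pair $(p,q)\in\Ftwo^{2\ell}\times\Ftwo^{2\ell}$ \emph{matched} if $U^{(s)}_p=\pm P^q$ for every $s$. The sign may depend on $s$. The matched pairs form a subspace, and a nonzero matched pair has $p\ne0$ and $q\ne0$.

\begin{lemma}
Let $U\in\Ck{3}$ be $j$-aligned with $j<n$. Then there is a nonzero matched pair. Moreover, every unmatched pair $(p,q)$ satisfies
\begin{equation}
\Ex_s\,g\big(P^q,U^{(s)}_p\big)^2\le\tfrac12 .
\label{eqn:unmatched}
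\end{equation}
\label{lemma:matched}
\end{lemma}

\begin{proof}
As in ref.~\cite{bs}, we use the symplectic matrices of the Cliffords $U_x$. They form a homomorphic image of $\Ftwo^{2n}$, so a group whose order is a power of two. Each $U_x$ normalizes $\Dj\otimes I$. The group therefore preserves the span $F$ of the labels of $Z_1,\ldots,Z_j$, and acts on $F^\perp/F\cong\Ftwo^{2\ell}$. This space has an odd number of nonzero vectors, and every orbit size is a power of two. Some $q\ne0$ is thus fixed.

It follows that every $U_x$ normalizes the algebra $\mathcal{A}=\Dj\otimes\spn\{I,P^q\}$, so every $P^x$ normalizes $U^\dagger\mathcal{A}U$. Pauli conjugation acts on different Paulis by different characters, so $U^\dagger\mathcal{A}U$ is spanned by Paulis. It is also commutative, contains $\Dj\otimes I$, and has dimension $2^{j+1}$. Hence it equals $\Dj\otimes\spn\{I,P^p\}$ for some $p\ne0$. Each $U^{(s)}_p$ is then a traceless Hermitian unitary in $\spn\{I,P^q\}$, so $(p,q)$ is matched.

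Now let $(p,q)$ be unmatched, and consider the Clifford
\[
K=(I\otimes P^q)\,U(I\otimes P^p)U^\dagger .
\]
It is block diagonal with blocks $P^qU^{(s)}_p$, at least one of which is not a scalar. Applying eq.~(\ref{eqn:twirl}) to each block and the identity shows that the left side of eq.~(\ref{eqn:unmatched}) equals
\[
\Ex_{y\in\Ftwo^{2\ell}}\;g\big(I\otimes P^y,\,K(I\otimes P^y)K^\dagger\big).
\]
Each term is $0$ or $\pm1$. It equals $1$ only when $I\otimes P^y$ commutes with $K$, and such $y$ form a proper subspace. The average is therefore at most $1/2$.
\end{proof}

This gap lets us find the matched pairs by Bell difference sampling \cite{montstab,gnw} on a random block.

\begin{lemma}
Let $U\in\Ck{3}$ be $j$-aligned with $j<n$. With $\mathcal{O}(n)$ forward queries and polynomial time, we can find Cliffords $K_1,K_2$ such that $K_1UK_2$ is $(j+1)$-aligned, except with probability $2^{-2n-2}$.
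\label{lemma:align}
\end{lemma}

\begin{proof}
Choose $s$ uniformly. One query with the first $j$ qubits in the state $|s\rangle$ prepares the Choi state $|\psi_s\rangle$ of $U^{(s)}$. Prepare four copies with the same $s$, measure them in two pairs in the Bell basis, and let $v\in\Ftwo^{4\ell}$ be the sum of the two outcomes.

The Bell state with label $u$ is an eigenvector of $P^w\otimes P^w$ with eigenvalue $\sigma_w(-1)^{[u,w]}$, where the sign $\sigma_w$ depends only on $w$. Taking $P^w=P^p\otimes P^q$, we find
\[
\Ex\,(-1)^{[v,w]}=\Ex_s\langle\psi_s|P^w|\psi_s\rangle^4
=\Ex_s\,g\big(P^q,U^{(s)}_p\big)^4 .
\]
If $w=(p,q)$ is matched, then $[v,w]=0$ always. Otherwise eq.~(\ref{eqn:unmatched}) shows that $[v,w]=1$ with probability at least $1/4$.

Draw $18n+6$ independent samples, each with a fresh $s$, and solve the linear equations $[v,w]=0$. The solutions are exactly the matched pairs, except with probability at most $2^{4n}(3/4)^{18n+6}\le2^{-2n-2}$. By Lemma~\ref{lemma:matched} there is a nonzero solution $(p,q)$. Choose Cliffords on the last $\ell$ qubits such that $K_2$ maps $Z_{j+1}$ to $P^p$ and $K_1$ maps $P^q$ to $Z_{j+1}$. Every block of $K_1UK_2$ then maps $Z_{j+1}$ to $\pm Z_{j+1}$, as required.
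\end{proof}

Once the gate is $n$-aligned, we can learn its permutation classically. After that, seven forward queries simulate one query to the inverse.

\begin{theorem}
Given oracle access to $U\in\Ck{3}$, we can output a Clifford$+T$ circuit with clean ancillas that implements $U$ exactly up to global phase. The algorithm uses $\mathcal{O}(n^2)$ forward queries and polynomial time, and succeeds with probability at least $1-2^{-n}$.
\label{thm:three}
\end{theorem}

\begin{proof}
First stage: Apply Lemma~\ref{lemma:align} for $j=0,\ldots,n-1$. This takes $\mathcal{O}(n^2)$ queries and fails with probability at most $2^{-n-2}$. It remains to learn a gate $M\in\Ck{3}$, equal to $U$ up to known Clifford factors, of the form
\[
M|z\rangle=\varphi(z)|\pi(z)\rangle .
\]
The Cliffords $G_i=MX_iM^\dagger$ satisfy
\begin{equation}
G_i|\pi(z)\rangle=\frac{\varphi(z\oplus e_i)}{\varphi(z)}\,|\pi(z\oplus e_i)\rangle .
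\label{eqn:Gi}
\end{equation}
Each $G_i$ is therefore the product of a diagonal Clifford and the permutation $\rho_i:\pi(z)\mapsto\pi(z\oplus e_i)$, which must be affine.

Second stage: Choose $2n+3$ uniformly random strings $z$, and query $M$ on each $|z\rangle$ and each $|z\oplus e_i\rangle$. The points $\pi(z)$ are independent and uniform, so they lie in a common affine hyperplane with probability at most $2^{n+1}2^{-2n-3}=2^{-n-2}$. Otherwise the results determine every $\rho_i$. One more query gives $\pi(0)$, and we can then compute
\[
\pi(z)=\rho_n^{z_n}\cdots\rho_1^{z_1}(\pi(0))
\]
in polynomial time.

We also need $\pi^{-1}$. The operator $MZ_iM^\dagger$ is a diagonal Clifford with entries $(-1)^{\pi^{-1}(y)_i}$. By eq.~(\ref{eqn:diag}), each coordinate of $\pi^{-1}$ is a polynomial of degree at most two, as observed for permutation gates in ref.~\cite{hrt}. There are at most $2^{n^2+1}$ such polynomials, and each nonzero one is nonzero on at least a quarter of all points. Thus $3(n^2+n+3)$ random pairs $(\pi(z),z)$ determine $\pi^{-1}$ by linear algebra, except with probability $2^{-n-2}$. From circuits for $\pi$ and $\pi^{-1}$ we build a reversible circuit for $\Pi:|z\rangle\mapsto|\pi(z)\rangle$.

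Third stage: The nonzero entries of $G_i$ agree up to fourth roots of unity. By eq.~(\ref{eqn:Gi}), if $\omega$ is such an entry then so is $\omega^{-1}$, which forces $\omega^8=1$. Hence $\varphi(z)^8$ is independent of $z$, and
\[
M^\dagger\propto(\Pi^\dagger M)^7\,\Pi^\dagger .
\]
We can now apply $G_i$ with eight forward queries. Theorem~\ref{thm:two} determines all the $G_i$ up to phase with $8n(3n+5)$ queries. Write each result as an affine permutation times a diagonal Clifford, and choose its phase so that it squares to the identity. This gives explicit operators $\widetilde G_i=(-1)^{b_i}G_i$, with $b\in\{0,1\}^n$ unknown.

Define $\widetilde\varphi$ by
\[
\widetilde G_n^{z_n}\cdots\widetilde G_1^{z_1}|\pi(0)\rangle=\widetilde\varphi(z)|\pi(z)\rangle .
\]
Its values are eighth roots of unity computable in polynomial time, so the gate $\widetilde M|z\rangle=\widetilde\varphi(z)|\pi(z)\rangle$ has a polynomial-size Clifford$+T$ circuit. By eq.~(\ref{eqn:Gi}), $\varphi(z)=\varphi(0)(-1)^{b\cdot z}\widetilde\varphi(z)$. Applying $\widetilde M^\dagger M$ to $|+\rangle^{\otimes n}$ and measuring in the $X$ basis gives $b$ with one last query. This determines $M$, and hence $U$. The total failure probability is at most $3\cdot2^{-n-2}$.
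\end{proof}

\section{Learning The Closest Element Of The Hierarchy}

We now let $U$ be an arbitrary unitary close to level $k$. As in refs.~\cite{low,sg}, closeness is measured by
\[
D(U,V)=\sqrt{1-|g(U,V)|^2}.
\]
The angle $\arccos|g(U,V)|$ obeys the triangle inequality. By Lemma~\ref{lemma:gap}, at most one $C\in\Hk_k$ therefore satisfies $D(U,C)<\eta_k$, where
\[
\eta_k=\sin(\pi/2^{k+1}).
\]
This radius cannot be increased. The single-qubit gate $\mathrm{diag}(1,e^{i\pi/2^k})$ is at distance $\eta_k$ from both $I$ and the level-$k$ gate $\mathrm{diag}(1,e^{2\pi i/2^k})$.

To decode up to this radius we use the Hayashi--Nagaoka inequality, in which inverses are taken on the support.

\begin{lemma}[ref.~\cite{hn}]
If $0\le A\le I$ and $B\ge0$, then
\[
I-(A+B)^{-1/2}A(A+B)^{-1/2}\le2(I-A)+4B .
\]
\label{lemma:hn}
\end{lemma}

\begin{theorem}
Let $k\ge2$, and suppose that $D(U,C)\le\epsilon<\eta_k$ for some $C\in\Hk_k$. Put $\gamma=\eta_k^2-\epsilon^2$. Then $C$ can be determined with probability at least $1-\delta$ using
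\[
T=\left\lceil\frac{4t_k+\ln(10/\delta)}{\gamma^2}\right\rceil
\]
parallel forward queries to $U$.
\label{thm:robust}
\end{theorem}

\begin{proof}
Write $f_V=|g(V,U)|^2$, $\theta=\pi/2^k$, $\tau=\cos^2(\theta/2)$ and $\phi=\arcsin\epsilon$. Then $f_C\ge\cos^2\phi=\tau+\gamma$. For any other $V\in\Hk_k$, the triangle inequality and the concavity of $\cos^2$ on $[0,\pi/4]$ give
\[
f_V\le\cos^2(\theta-\phi)\le2\tau-\cos^2\phi=\tau-\gamma .
\]

Prepare $\choi{U}^{\otimes T}$. For $V\in\Hk_k$, consider testing each copy with the projector onto $\choi{V}$, and let $Q_V$ project onto the event that at least $\tau T$ tests accept. Its expectation is
\[
\langle Q_V\rangle=\Pr[\mathrm{Bin}(T,f_V)\ge\tau T].
\]
We perform the measurement with elements $\Sigma^{-1/2}Q_V\Sigma^{-1/2}$, where $\Sigma=\sum_VQ_V$, completed arbitrarily on the kernel of $\Sigma$. By Lemma~\ref{lemma:hn},
\begin{equation}
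\Pr[\text{fail}]\le2(1-\langle Q_C\rangle)+4\sum_{V\ne C}\langle Q_V\rangle .
\label{eqn:fail}
\end{equation}
Hoeffding's inequality gives $1-\langle Q_C\rangle\le e^{-2\gamma^2T}$.

Terms with $f_V=0$ vanish. For the other $V\ne C$, the Chernoff bound gives $\langle Q_V\rangle\le e^{-\kappa T}$, where
\[
\kappa=\tau\ln\frac{\tau}{f_V}+(1-\tau)\ln\frac{1-\tau}{1-f_V}.
\]
Pinsker's inequality gives $\kappa\ge2\gamma^2$. Since $\tau\ge1/2$, we also have $\kappa\ge\frac12\ln(1/f_V)-\ln2$. Using $\gamma\le1/2$, these imply
\[
\ln(1/f_V)\le2\kappa+\frac{\kappa\ln2}{\gamma^2}\le\frac{2\kappa}{\gamma^2}.
\]
Hence $\kappa\ge\gamma^2+\frac{\gamma^2}{4}\ln(1/f_V)$, and our choice of $T$ yields
\[
\langle Q_V\rangle\le e^{-\gamma^2T}f_V^{\,t_k}.
\]

The sum $\sum_Vf_V^{t_k}$ is the expectation of $\sum_V(|\Phi^V\rangle\langle\Phi^V|)^{\otimes t_k}$ in the state $\choi{U}^{\otimes t_k}$. This operator has the same norm as the Gram matrix $[g(V,V')^{t_k}]$, whose absolute row sums are at most $2$ by Lemma~\ref{lemma:sum}. Substituting into eq.~(\ref{eqn:fail}) gives $\Pr[\text{fail}]\le10e^{-\gamma^2T}\le\delta$.
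\end{proof}

The robust algorithms of refs.~\cite{low,sg} work within the range $\epsilon<\sqrt2/2^k$. Throughout that range $\gamma\ge4^{-k}/3$, so for fixed $k$ Theorem~\ref{thm:robust} uses $\mathcal{O}(n^{k-1}+\log(1/\delta))$ queries. Compared with Low's algorithm, this removes both the inverse and a factor of $\log n$. For $k=2$, the radius $\eta_2$ corresponds to the fidelity $\cos^2(\pi/8)$ above which stabilizer states are already known to be efficiently decodable \cite{gikl}. The new cases are those with $k\ge3$.

\section{Conclusion}

We have shown that every fixed level of the Clifford hierarchy can be learned deterministically from forward queries with the optimal query complexity $\Theta(n^{k-1})$. Access to the inverse and tolerance of error can each save at most a constant factor. The same counting argument finds the closest level-$k$ gate to an unknown unitary, and for the second and third levels the optimal scaling is attained in polynomial time.

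The main question left open is whether inverse-free learning is possible in polynomial time for $k\ge4$. Lemma~\ref{lemma:matched} uses the fact that the operators $U_x$ act linearly on Pauli labels, which is special to the third level. It would also be interesting to make Theorem~\ref{thm:three} deterministic, and to narrow the gap between the coefficient $16^k$ in our upper bound and the coefficient $1/k!$ in the lower bound.

\end{document}
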